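\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dsep}{\mathcal{D}_{\mathrm{sep}}}
\newcommand{\nn}[1]{\lVert #1\rVert}
\newcommand{\lmin}{\lambda_{\min}}
\setlist[enumerate]{label=(\alph*)}

\title{Positive definiteness of covariance approximations\\ on irregular designs is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A covariance function that is costly to evaluate can be replaced by a linearly interpolated table. Likelihood inference then requires the resulting matrices to stay positive-definite as the sample grows. On the regular grid, a trigonometric polynomial decides whether they do. We prove that, for isotropic tables with rational entries, no algorithm decides this once the grid is randomly perturbed. The result holds in every dimension $d\geq1$ and for every perturbation size $\tau\in(0,1/2)$. It also holds for the class of all designs with a given minimal spacing. For $d\geq2$, it is further undecidable whether the smallest eigenvalues stay away from zero, and it is NP-hard to approximate their infimum to inverse polynomial accuracy. For rational $\tau$, this infimum can nevertheless be computed to any prescribed accuracy. We deduce that sharp eigenvalue bounds for genuine compactly supported covariance functions, and the existence of truncated maximum likelihood estimators of a nugget effect, are undecidable as well. The hard tables are oscillating perturbations of a pure nugget effect. We make no hardness claim for any particular standard model.\\[2mm]
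\emph{Keywords:} covariance approximations, positive definiteness, increasing-domain asymptotics, randomly perturbed grid, truncated likelihood, undecidability, distance geometry.
\end{abstract}

\section{Introduction}

\subsection{On increasing-domain asymptotics and smallest eigenvalues}

Under increasing-domain asymptotics, a random field is observed at more and more sites which keep a fixed minimal distance. The theory of maximum likelihood (ML) estimation in this framework, from \cite{MM} onwards, relies on the smallest eigenvalues of the covariance matrices staying away from zero. They do so if the covariance function has a continuous and strictly positive spectral density (\cite{Bachoc}, \cite{BF}). Explicit lower bounds in terms of the spacing are classical in scattered data interpolation (see \cite{NW} and Chapter~12 of \cite{Wendland}). These bounds come from Fourier analysis.

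\subsection{Valid covariance functions and covariance approximations}

By Bochner's theorem, a continuous and integrable function is a covariance function on $\R^d$ exactly when its Fourier transform is non-negative. This has led to sharp validity conditions for compactly supported families such as the generalized Wendland functions (\cite{Gneiting}, \cite{BFFP}, and more recently \cite{BCFE}).

These functions can be expensive to evaluate. Furrer and Hediger \cite{FH} therefore study likelihoods in which the covariance function is truncated, linearly interpolated or given a nugget effect. The first question they pose is which conditions on such an approximation keep its matrices positive-definite for large samples. Their Lemma~4.1 gives a sufficient condition on the randomly perturbed grid of \cite{Bachoc}. The approximations must have a common compact support and must converge uniformly, as the sample grows, to a covariance function with a strictly positive spectral density.

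\subsection{Motivation}

In a computation, the approximation is fixed. Suppose that it is a table $\psi$, that is, a compactly supported and piecewise linear function of the distance. Bochner's theorem is then of little use. Already the tent function is not a covariance function in the plane (\cite{AJ}). For $d\geq3$, no non-zero table is one, since continuous isotropic covariance functions are differentiable away from the origin (\cite{Schoenberg}). Such tables owe their usefulness to the restrictions on the design.

On the regular grid $\Z^d$ there is an exact criterion which takes the design into account. All matrices are positive-definite if and only if the trigonometric polynomial
\begin{equation}\label{symbol}
\omega\mapsto\sum_{z\in\Z^d}\psi(\nn z)\cos\langle z,\omega\rangle
\end{equation}
is non-negative and not identically zero. This can be checked in finitely many steps. For irregular designs one would like to know the following.
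\begin{itemize}
\item Is there a criterion of any kind which is necessary, sufficient and checkable?
\item Can one check whether the smallest eigenvalues stay away from zero?
\item Is it enough to test all designs up to a size that is determined by the table?
\end{itemize}

\subsection{Framework and contribution}

We consider the randomly perturbed grid with any perturbation size $\tau\in(0,1/2)$, and the class of all designs with a given minimal spacing. For both, and in every dimension, we show that no algorithm decides whether all matrices of a rational isotropic table are positive-definite. For $d\geq2$, the second question has a negative answer as well. So does the third, in every dimension: no computable bound on the size is enough (here we take $\tau$ rational). On the positive side, we give a criterion on finite windows which locates the infimum of the smallest eigenvalues with an explicit error.

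Undecidable positivity and spectral problems are known elsewhere. The closest examples concern the positivity of matrix product operators (\cite{DCC}), the spectral gap of quantum spin systems (\cite{CPW}) and products of matrices (\cite{Paz}, \cite{BT}). There the geometry is fixed, and the local interactions can be chosen freely. Here the only input is one scalar function of the distance, the diagonal is constant, and the sites can move continuously. We know of no earlier undecidability result for matrices of this kind.

The main step is an inequality for all designs at once, which forces the least favorable ones to be locally congruent to a prescribed periodic pattern. Several ideas are borrowed. Generic point sets are determined by their unlabeled distances (\cite{BK}, \cite{GTT}). Radial interactions have been designed to produce prescribed ground states in \cite{CK}. The encoding of Post's correspondence problem by matrices goes back to \cite{Paterson}. The two propositions of Section~\ref{sec:margin} adapt standard arguments for random Schr\"odinger operators (see \cite{CFKS}, and \cite{HMT} for spectral bounds from local patches).

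\subsection{Structure of the article}

Section~\ref{sec:context} fixes the notation and the designs. Section~\ref{sec:margin} describes what can be computed, and Section~\ref{sec:main} contains the main results. Section~\ref{sec:app} applies them to genuine covariance functions and to truncated-ML estimators. Section~\ref{sec:disc} discusses limitations and open questions. The construction is stated in Appendix~\ref{app:support}, and all proofs are given in Appendix~\ref{app:proofs}.

\section{Context}\label{sec:context}

\subsection{Primary notation}

We write $\nn\cdot$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $e_1,\dots,e_d$ for the standard basis of $\R^d$. The smallest eigenvalue of a symmetric matrix is $\lmin$. A \emph{copy} of a subset of $\R^d$ is its image under an isometry.

A \emph{table} is a continuous function $\psi\colon[0,\infty)\to\R$ which takes rational values at finitely many rational knots $0=r_0<\dots<r_J$, is linear between them, and vanishes from $r_J$ on. The number of binary digits in its description is $|\psi|$. For a finite set $X\subset\R^d$ we put
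\[
\Sigma_\psi(X)=\big[\psi(\nn{x-y})\big]_{x,y\in X}.
\]

\subsection{Sampling schemes}

For $0\leq\tau<1/2$, the sets $v+\tau[-1,1]^d$, $v\in\Z^d$, are called \emph{cells}. The class $\D_\tau$ consists of all subsets of the union of the cells which have at most one point in each cell. The class $\Dsep$ consists of all sets whose points are at distance at least one from each other. Other spacings are obtained by a change of unit. Members of either class $\D$ are called \emph{designs}. Their minimal spacing is $\Delta=1-2\tau$ or $\Delta=1$, respectively.

Let $\psi$ be continuous and compactly supported. It is \emph{valid} on $\D$ if $\Sigma_\psi(X)$ is positive-definite for every finite non-empty $X\in\D$. Its \emph{margin} is
\[
\lambda_*(\psi)=\inf\big\{\lmin(\Sigma_\psi(X))\colon X\in\D\text{ finite and non-empty}\big\}.
\]
If the margin is negative, then $-\lambda_*(\psi)$ is the smallest nugget that makes all matrices positive semi-definite.

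As in \cite{Bachoc} and \cite{FH}, the \emph{randomly perturbed grid} is $S_i=v_i+\tau U_i$, $i\geq1$. Here $(v_i)$ enumerates $\{1,2,\dots\}^d$, and the $U_i$ are independent with a common strictly positive density on $[-1,1]^d$. We write $\widetilde\Sigma_n=\Sigma_\psi(\{S_1,\dots,S_n\})$.

\section{The margin of a covariance approximation}\label{sec:margin}

The random grid eventually comes close to every unfavorable configuration.

\begin{proposition}\label{prop:limit}
Let $\psi$ be continuous and compactly supported, and let $\D=\D_\tau$. Then $\lmin(\widetilde\Sigma_n)$ decreases to $\lambda_*(\psi)$ almost surely.
\end{proposition}

Thus a valid $\psi$ gives positive-definite matrices for all $n$. A negative margin gives, almost surely, a negative eigenvalue for all large $n$.

Let $\lambda_L(\psi)$ be defined like the margin, but with $X$ restricted to lie in a translate of $[0,L]^d$.

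\begin{proposition}\label{prop:window}
Let $\psi$ be continuous with support in $[0,R]$, and put $G=\nn\psi_\infty(1+2R/\Delta)^d$. Then
\[
\lambda_L(\psi)-\frac{\pi^2R^2G}{2L^2}\leq\lambda_*(\psi)\leq\lambda_L(\psi),\qquad L>0.
\]
On $\Dsep$, and on $\D_\tau$ with rational $\tau$, the margin of a table can be computed to any prescribed accuracy. On the regular grid $\D_0$, both the validity of a table and the sign of its margin are decidable.
\end{proposition}

In particular, $\lambda_*(\psi)>0$ holds if and only if $\lambda_L(\psi)>\pi^2R^2G/(2L^2)$ for some $L$. The criterion does not say how large $L$ has to be.

\section{Undecidability on irregular designs}\label{sec:main}

From now on, $\D$ is either $\D_\tau$ with $0<\tau<1/2$, or $\Dsep$. The dimension and the class $\D$ are fixed, so they are not part of the input. Let $\mathcal T(R,\delta)$ be the set of tables with support in $[0,R]$ such that
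\[
\psi(0)=1\quad\text{and}\quad-\delta\leq\psi(r)\leq0\ \text{ for }r\geq\Delta.
\]

An instance of \emph{Post's correspondence problem} is a finite list of pairs of words over the alphabet $\{1,2\}$. A solution is a non-empty finite sequence of pairs from the list, with repetitions allowed, whose first words and second words have the same concatenation. No algorithm decides whether a solution exists (\cite{Post}).

\begin{theorem}\label{thm:main}
Let $d\geq1$ and $\delta>0$, and let $\D$ be $\Dsep$ or $\D_\tau$ with $0<\tau<1/2$. There exist $R<\infty$ and an algorithm which maps each instance of Post's correspondence problem to a table $\psi\in\mathcal T(R,\delta)$ such that:
\begin{enumerate}
\item if the instance has no solution, then $\psi$ is valid on $\D$;
\item if the instance has a solution, then $\lambda_*(\psi)<0$.
\end{enumerate}
Hence validity on $\D$ is undecidable. On the randomly perturbed grid, it is undecidable whether $\widetilde\Sigma_n$ is almost surely positive-definite for all large $n$.
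\end{theorem}

Together with Proposition~\ref{prop:window}, this shows that validity on $\D_\tau$ is decidable if and only if $\tau=0$. The next result concerns the uniform bound which is used in asymptotic theory.

\begin{theorem}\label{thm:uniform}
Let $d\geq2$, and let $\D$ and $\delta$ be as in Theorem~\ref{thm:main}. There exists $R<\infty$ such that the following holds, even if the input is known to be a valid table in $\mathcal T(R,\delta)$.
\begin{enumerate}
\item It is undecidable whether $\lambda_*(\psi)>0$.
\item Given $\psi$ and an integer $s$ in unary, it is NP-hard to compute $\lambda_*(\psi)$ with error at most $1/s$.
\end{enumerate}
\end{theorem}

Neither a collection of sufficient conditions nor extensive numerical testing can replace the missing criterion.

\begin{corollary}\label{cor:criteria}
Let $d\geq1$, and let $\D$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
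\item Every algorithm which accepts only valid tables fails to accept some valid table. This remains true if it may run forever on the tables that it does not accept.
\item Suppose that $\tau$ is rational if $\D=\D_\tau$. For every computable function $F$ there is a table $\psi$ with $\lambda_*(\psi)<0$ such that $\Sigma_\psi(X)$ is positive-definite for all $X\in\D$ with at most $F(|\psi|)$ points.
\end{enumerate}
\end{corollary}

\begin{remark}
The proof has three stages. First, we take a generic periodic design which is almost as dense as $\D$ allows and leaves no room for another point. The table gets narrow wells at its distances. Any design that realizes nearly as many of these distances must be locally congruent to it, and every departure from the pattern raises the quadratic form. Second, much smaller displacements of the sites store symbols, which the table reads from the distances. Third, contrasts between neighboring sites form a Gaussian Markov chain whose transition matrices are selected by the symbols. The covariance between the two ends of the chain has the sign of an entry of a matrix product. A positive sign produces a negative eigenvalue.
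\end{remark}

\section{Examples of application}\label{sec:app}

\subsection{Sharp eigenvalue bounds for covariance functions}

For a covariance function with a continuous and strictly positive spectral density, the margin is positive (\cite{Bachoc}, \cite{BF}). It is the best constant in the eigenvalue bounds recalled in the introduction.

\begin{corollary}\label{cor:genuine}
Let $d\geq1$, and let $\D$ be as in Theorem~\ref{thm:main}. Consider compactly supported isotropic covariance functions $\varphi$ on $\R^d$ which have a strictly positive spectral density and are piecewise polynomial in the distance, with rational knots and coefficients. Given such a $\varphi$ and a rational $\lambda>0$, it is undecidable whether $\lambda_*(\varphi)\geq\lambda$.
\end{corollary}

\subsection{Truncated-ML estimators}

To allow for indefinite matrices, \cite{FH} defines the likelihood through the product $\det_+$ of the positive eigenvalues and the Moore--Penrose inverse. One may hope that this makes validity unnecessary. Let $Z_{(n)}$ be the data on the randomly perturbed grid, and assume that their conditional law given the sites is a non-degenerate Gaussian. For a fixed table $\psi$ and an unknown nugget $\theta$, the truncated-modified log-likelihood of \cite{FH} is
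\[
\tilde l_n(\theta)=\frac1n\log{\det}_+\big(\widetilde\Sigma_n+\theta I\big)+\frac1n\big\langle Z_{(n)},(\widetilde\Sigma_n+\theta I)^+Z_{(n)}\big\rangle,\qquad\theta\in[0,G],
\]
with $G$ as in Proposition~\ref{prop:window}. A truncated-ML estimator is a minimizer of $\tilde l_n$.

\begin{corollary}\label{cor:ml}
Let $d\geq1$ and $0<\tau<1/2$. If $\psi$ is valid on $\D_\tau$, then $\tilde l_n$ has a minimizer for every $n$. If $\lambda_*(\psi)<0$, then almost surely, for all large $n$, the function $\tilde l_n$ is unbounded below and has no minimizer. Hence it is undecidable whether truncated-ML estimators exist almost surely for all large $n$.
\end{corollary}

\section{Discussion and outlook}\label{sec:disc}

An arbitrarily small random perturbation of the grid turns a question about one trigonometric polynomial into an undecidable one. For a fixed approximation, no checkable condition for positive definiteness is both necessary and sufficient. In practice one should ask for room to spare. A positive margin can be certified on finite windows, or by comparison with a genuine covariance function as in \cite{FH}. There the approximation improves with the sample size, so its results are not affected by ours.

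Two limitations should be kept in mind. Since the margin can be approximated, undecidability arises at the boundary $\lambda_*=0$. Away from it, only the complexity bound of Theorem~\ref{thm:uniform}(b) applies. Also, our tables oscillate strongly, and at distances of at least $\Delta$ they are uniformly close to zero. We do not know whether the problem remains undecidable for monotone tables, or for tables that are uniformly close to a given generalized Wendland function with range larger than $\Delta$. Theorem~\ref{thm:uniform} is also left open for $d=1$.

\appendix

\section{Supporting results}\label{app:support}

Throughout, $\D$ is $\Dsep$ or $\D_\tau$ with $0<\tau<1/2$.

\subsection{A periodic reference design}

\begin{lemma}\label{lem:reference}
For every $\gamma>0$ there are an integer $T_0$, numbers $\eta_0\in(0,\Delta/4)$ and $L_0<\infty$, and a $T_0\Z^d$-periodic set $P_0$ with the following properties. The number $m$ of its points in $[0,T_0)^d$ is even and at least $\max\{28,d+2\}$, and:
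\begin{enumerate}
\item moving each point of $P_0$ by at most $\eta_0$ gives a member of $\D$;
\item every $X\in\D$ has at most $(1+\gamma)m$ points in each cube $T_0(z+[0,1)^d)$, $z\in\Z^d$;
\item if $y\in X\in\D$ and $P_0'$ is a copy of $P_0$, then some point of $P_0'\cap B(y,L_0)$ is at distance more than $\eta_0$ from $X\setminus\{y\}$.
\end{enumerate}
\end{lemma}

Put $t=3d+4$. There is a number $t'\geq t$, depending only on $d$, such that any $t'$ points of $\R^d$ contain $t$ points whose mutual distances are all different (\cite{CFG}; the case $d=1$ is contained in the case $d=2$). We fix
\[
c_0=\frac{8^{-d}}2,\qquad\beta=\frac{c_0}{2t'+2},\qquad\gamma=\frac{\beta^2}{48},
\]
and take $P_0$ from Lemma~\ref{lem:reference}. Its points in $T_0(z+[0,1)^d)$ form the \emph{block} with index $z$. They are numbered from $1$ to $m$ in the same way in every block.

Let $k\geq2$ be a large integer, put $R=(k+\sqrt d)T_0+1$, and let $T>10R$ be a multiple of $T_0$. Move the points of $P_0$ by less than $\eta_0/2$, in a $T\Z^d$-periodic way, so that the coordinates of the points in one period are algebraically independent over $\Q$. Call the resulting set $P$. It inherits the blocks of $P_0$.

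Two distinct points of $P$ form a \emph{link} if their block indices satisfy $\nn{z-z'}\leq k$. Every point has the same number $N$ of links, where
\[
N+1=m\cdot\#\{z\in\Z^d\colon\nn z\leq k\}.
\]
Links are shorter than $R-1/2$. Any two points at distance at most $R-R_0$ are linked, where $R_0=2\sqrt d\,T_0+2$.

Modulo $T\Z^d$, the points and links form a finite simple graph $\Gamma$. Its vertices are called \emph{labels} and its edges \emph{types}. The links of type $e$ have a common length $\ell_e$. By algebraic independence, two points of $P$ are at distance $\ell_e$ only if they form a link of type $e$.

\begin{lemma}\label{lem:independent}
Consider a finite simple graph with a point $p_q\in\R^d$ for each vertex $q$, all coordinates being algebraically independent. For each edge $e=\{q,q'\}$ fix a vector $a_e\in\Q^d$. If the numbers $\nn{p_q-p_{q'}-a_e}^2$ of some $\binom{d+2}2$ distinct edges are algebraically dependent over $\Q$, then these edges form a complete graph on $d+2$ vertices.
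\end{lemma}

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item A point of $\R^d$ whose distances to $t$ points of $P$ are link lengths belongs to $P$.
\item Any $t'$ points whose mutual distances are all link lengths lie in a copy of $P$.
\item Two copies of $P$ coincide if they share $d+2$ points at mutual distances at most $R-R_0$.
\end{enumerate}
\end{lemma}

\subsection{The graph of a design}

Let $0<\eta<\eta_0/2$ be such that each link length differs by more than $2\eta$ from every other distance that occurs in $P$. Two points $x,y$ of a finite design $X\in\D$ are joined by an \emph{edge of type $e$} if $\big|\nn{x-y}-\ell_e\big|\leq\eta$. A point of $X$ is called
\begin{itemize}
\item \emph{heavy} if it has at least $(1-\beta)N$ neighbors, and \emph{light} otherwise;
\item a \emph{core point} if it is heavy and has fewer than $\beta N$ light neighbors;
\item \emph{complete} if it is a core point with exactly $N$ heavy neighbors.
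\end{itemize}
Let $I_0$ be the set of incomplete points, and let $I_1$ consist of $I_0$ and its neighbors. A point is \emph{regular} if its graph distance from $I_0$ exceeds five. Sums over edges count each unordered pair once.

\begin{lemma}\label{lem:crystal}
For every sufficiently large $k$ there are $\eta>0$ and $c>0$ such that, for every finite $X\in\D$:
\begin{enumerate}
\item for all $u\in\R^X$,
\[
H(u):=N\nn u^2-2\sum_{\text{edges }xy}u_xu_y\ \geq\sum_{\substack{\text{edges }xy\\x,y\notin I_0}}(u_x-u_y)^2+c\sum_{x\in I_1}u_x^2;
\]
\item the graph ball of radius four around a regular point is isomorphic, with types preserved, to a graph ball in $P$;
\item every heavy point has a neighbor with a larger first coordinate.
\end{enumerate}
\end{lemma}

Fix such $k$ and $\eta$. By (b), a regular point $x$ has a label, namely the common vertex of the types of its edges. It also has a block $b(x)\subset X$ and neighboring blocks $b(x)+z\subset X$, $\nn z\leq k$. These are the images of the corresponding blocks of $P$, and they can be read from the types at $x$. Hence, if $x'\in b(x)+z$ is regular too, then
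\begin{equation}\label{shift}
b(x')+z'=b(x)+(z+z')\qquad\text{whenever }\nn{z'}\leq k\text{ and }\nn{z+z'}\leq k.
\end{equation}

\subsection{Tables that read symbols}

A \emph{program} consists of a finite set of \emph{symbols} and a graph $\widehat\Gamma$ with rational edge weights $w\in(0,2]$. The vertices of $\widehat\Gamma$ are the pairs $(q,a)$ of a label and a symbol. Each of its edges $\{(q,a),(q',a')\}$ must lie above a type $\{q,q'\}$, and $a=a'$ is required if this type joins two points of one block. A \emph{coloring} assigns a symbol to each point of $P$ such that every link becomes an edge of $\widehat\Gamma$.

We will attach to each edge $\hat e$ of $\widehat\Gamma$, lying above $e$, an interval $J_{\hat e}\subset[\ell_e-\eta,\ell_e+\eta]$. These intervals are disjoint. An edge of a finite design $X$ is \emph{readable} if its length lies in some $J_{\hat e}$, and it then has the weight of $\hat e$. Let $D$ consist of $I_0$ and the endpoints of all unreadable edges.

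A block $b(x)$ is \emph{deep} if all its points are at graph distance more than five from $D$. By \eqref{shift}, distinct deep blocks are disjoint. Let $O$ be the set of points in no deep block. A neighboring block of a deep block is either deep or contained in $O$. Let $\partial$ be the set of deep blocks which have a neighboring block in $O$.

For $u\in\R^X$, let $y_b$ be the mean of $u$ on a block $b$, and put $u_b^\perp=(u_x-y_b)_{x\in b}$. Define
\begin{align*}
\mathcal V(u)&=-2\sum_{\text{readable }xy}(w_{xy}-1)u_xu_y,\\
\mathcal S(u)&=\sum_{\text{neighboring deep }b,b'}(y_b-y_{b'})^2+\sum_{b\in\partial}y_b^2+\sum_{x\in O}u_x^2.
\end{align*}

\begin{proposition}\label{prop:program}
There are a constant $c>0$, independent of the program, and a polynomial-time algorithm which maps each program to intervals $J_{\hat e}$ and a table $\psi\in\mathcal T(R,2/N)$ with the following properties.
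\begin{enumerate}
\item For every coloring there is a design in $\D$, indexed by $P$, on which $N\psi$ equals $-w$ for links and zero for all other pairs of distinct points.
\item In every finite $X\in\D$, each deep block carries a symbol. An edge between two points of deep blocks is read as the edge of $\widehat\Gamma$ given by their labels and symbols.
\item For every finite $X\in\D$ and every $u\in\R^X$ with non-negative entries,
\begin{equation}\label{master}
N\langle u,\Sigma_\psi(X)u\rangle\geq\mathcal V(u)+(N+1)\sum_{b\text{ deep}}\nn{u_b^\perp}^2+c\,\mathcal S(u).
\end{equation}
If $\mathcal S(u)=0$, then $u$ vanishes on $O$ and $y_b=0$ for all deep blocks.
\end{enumerate}
\end{proposition}

The off-diagonal entries of $\Sigma_\psi(X)$ are non-positive. Replacing the entries of $u$ by their absolute values therefore does not increase the quadratic form. For lower bounds it is enough to consider non-negative vectors.

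\section{Proofs}\label{app:proofs}

\subsection{Proof of results in Appendix~\ref{app:support}}

\begin{proof}[Proof of Lemma~\ref{lem:reference}]
For $\D_\tau$, take $P_0=\Z^d$ and a large even $T_0$. Part (a) holds for $\eta_0\leq\tau$. Part (b) holds because each cube meets at most $(T_0+1)^d$ cells.

For $\Dsep$, let $T_1$ be a large integer. Among the $T_1\Z^d$-periodic sets with all distances strictly larger than one, take a set $P_0$ with the largest number $m_1$ of points per period. This is an open condition, so we may assume that the coordinates in one period are algebraically independent. Part (a) holds for small $\eta_0$. The points of a design in a cube of side $T_1-2$ can be slightly dilated and then repeated periodically, so there are at most $m_1$ of them. A cube of side $T_1$ therefore contains at most $m_1+O(T_1^{d-1})$ points, while $m_1$ is of order $T_1^d$. This gives (b), with $T_0=2T_1$.

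Next we show that no design properly contains a copy of $P_0$.

For $\Dsep$, maximality implies that every point of $\R^d$ is within distance one of $P_0$. At a point of largest distance from $P_0$, the nearest points of $P_0$ affinely span $\R^d$, since otherwise a small orthogonal displacement would increase the distance. If the largest distance were one, then $d+1$ points with algebraically independent coordinates would have circumradius one. This is impossible. So the largest distance is less than one, and no point can be added.

For $\D_\tau$, suppose that a copy $P_0'$ of $\Z^d$ is a design which misses some cell. The cell of $v$ misses $P_0'$ exactly when $v$ lies in a certain open subset of the torus of $\R^d$ modulo the periods of $P_0'$. Every orbit of a group of translations on a compact torus is uniformly recurrent. Hence the empty cells are relatively dense, and $P_0'$ has density less than one. This is a contradiction.

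Suppose finally that (c) fails along a sequence with $\eta_0\to0$ and $L_0\to\infty$. After integer translations and passage to a subsequence, the points $y$ converge to a point $y_\infty$ and the copies converge locally to a copy $P_0'$. By the minimal spacing, $y_\infty\notin P_0'$. Both classes of designs are closed under local limits, so $P_0'\cup\{y_\infty\}\in\D$. This has just been excluded. Hence (c) holds for some $\eta_0$ and $L_0$, and it persists when $\eta_0$ is decreased.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:independent}]
Take a minimal dependent subset $E$ of the given edges. Suppose that a vertex $q$ lies on exactly $j$ edges of $E$, where $1\leq j\leq d$. The gradients of their squared lengths with respect to $p_q$ are linearly independent. By the Jacobian criterion, these $j$ numbers are algebraically independent over the field generated by the other points. The remaining squared lengths of $E$ lie in this field, and they are independent by minimality. So $E$ is independent, a contradiction.

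Thus every vertex of $E$ has degree at least $d+1$. Such a graph has at least $\binom{d+2}2$ edges, with equality only for the complete graph on $d+2$ vertices.
\end{proof}

We recall that the Cayley--Menger determinant is a non-zero integer polynomial in the $\binom{d+2}2$ squared distances of $d+2$ points. It vanishes whenever the points lie in $\R^d$.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
(a) Call the point $y$. The $t$ points of $P$ lie in $B(y,R)$, so they have different labels. Take $d+1$ of them. They are affinely independent, so $y$ is a rational function of their coordinates and their squared distances from $y$. These quantities involve at most $3(d+1)$ labels. Let $p$ be one of the $t$ points with a different label, and let $\mathbb F$ be the field generated by the points whose label is not that of $p$. Then $y\in\mathbb F^d$, and so $\nn{y-p}^2\notin\mathbb F$. The type with length $\nn{y-p}$ must therefore contain the label of $p$. Thus $\nn{y-p}^2=\nn{p'-p}^2$ for some $p'\in P\cap\mathbb F^d$. The coordinates of $p$ are independent over $\mathbb F$, so $y=p'$.

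(b) Choose a subset $Y$ of $t$ points whose mutual distances are all different. The map from pairs in $Y$ to types is injective. By the Cayley--Menger relation and Lemma~\ref{lem:independent}, it takes the pairs in any $d+2$ points onto the edges of a complete subgraph of $\Gamma$. Any three points of $Y$ are the intersection of two sets of $d+2$ points. Hence triangles are mapped to triangles.

The types at a point $y\in Y$ therefore meet pairwise. There are at least four of them, so they have a common vertex $q(y)$. For $y\neq y'$ we have $q(y)\neq q(y')$, since the three edges of a triangle have no common vertex. So the pair $yy'$ has type $\{q(y),q(y')\}$. As $T>3R$, these labels lift to mutually linked points of $P$, which have the same distances as $Y$. Hence $Y$ lies in a copy of $P$. By (a), so do the remaining points.

(c) The shared points are mutually linked in both copies. Their distances determine the types, and the types determine the labels. So their preimages in $P$ under the two isometries differ by a translation in $T\Z^d$. Since they affinely span $\R^d$, the two isometries differ by this translation.
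\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crystal}]
In this proof, $C$ depends only on $d$, and $k$ is taken large wherever needed.

\emph{Step 1: counting.} Put $\rho=m/T_0^d$. As $k\to\infty$, we have $\rho\operatorname{vol}(B(0,R))/N\to1$. Let $E$ be a ball of radius $R$, possibly with a smaller ball removed. By Lemma~\ref{lem:reference}(b), a design has at most $\rho\operatorname{vol}(E)+2\gamma N$ points in $E$. In particular, it has at most $(1+3\gamma)N$ points in a ball of radius $R$. For a heavy point $x$ this gives two facts.
\begin{itemize}
\item[(F1)] All but at most $2\beta N$ points of $X\cap B(x,R)$ are neighbors of $x$.
\item[(F2)] Every ball of radius $R/8$ inside $B(x,R)$ contains at least $(8^{-d}-\beta-3\gamma)N\geq c_0N$ neighbors of $x$.
\end{itemize}
Part (c) follows from (F2).

\emph{Step 2: straightening.} If $\eta$ is small enough, then for all $X$ and $x$ the points of $X\cap B(x,6R)$ can be moved by less than $\eta_0/2$ so that every edge among them gets exactly the length of its type. Indeed, the number of these points is bounded. A sequence of counterexamples with $\eta\to0$ would, after centering, have a convergent subsequence with a constant graph and constant types. Its limit would provide the required positions. We call this operation a \emph{straightening}. The moved points remain distinct.

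Let $x$ be a core point, and take any straightening that covers $B(x,R)$. We claim that it moves all heavy points of $B(x,R)$ into one copy of $P$. The ball $B(x,R/2)$ contains at least $(c_0-\beta)N$ heavy points. By (F1), we can successively choose $t'$ of them which are mutually adjacent. By Lemma~\ref{lem:rigid}(b), they are moved into a copy of $P$. Call a point a \emph{member} if it is moved into this copy.

By (F1) and Lemma~\ref{lem:rigid}(a), all but at most $2t'\beta N$ points of $X\cap B(x,R/2)$ are members. Let $y\in B(x,R)$ be heavy. The set $B(y,R)\cap B(x,R/2)$ contains a ball of radius $R/8$. By (F2), $y$ has at least $(c_0-2t'\beta)N\geq t$ neighbors which are members. So $y$ is a member, which proves the claim.

The members adjacent to $x$ correspond to distinct links, so there are at most $N$ of them. If $x$ is complete, its heavy neighbors occupy all these links.

\emph{Step 3: no light point lies within $3R/4$ of a complete point.} Suppose that $y$ is light, $x$ is complete and $\nn{x-y}\leq3R/4$. The moved positions of $x$ and its heavy neighbors fill the copy of $P$ up to distance $R-R_0$. For large $k$, these heavy points therefore come within $\eta_0$ of every point of the corresponding copy of $P_0$ in $B(y,L_0)$. This contradicts Lemma~\ref{lem:reference}(c).

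\emph{Step 4: stray edges.} For each core point $x$, fix one straightening around $x$ and its copy of $P$. An edge $xy$ is \emph{stray} if $x$ is a core point and $y$ is not a member for $x$. By Step~2, $y$ is then light.

Each light point $y$ lies on at most $C$ stray edges. To see this, cover $B(y,R)$ by boundedly many balls of radius $R/2$. Suppose that one of them contains the core endpoints $x_1,\dots,x_t$ of $t$ stray edges at $y$. All these points are members for $x_1$. By Lemma~\ref{lem:rigid}(a), so is $y$, which is a contradiction.

\emph{Step 5: the inequality.} Let $\deg'(x)$ be the number of non-stray edges at $x$. Then
\begin{equation}\label{split}
H(u)=\sum_{\text{non-stray }xy}(u_x-u_y)^2+\sum_x(N-\deg'(x))u_x^2-2\sum_{\text{stray }xy}u_xu_y.
\end{equation}
The coefficient $N-\deg'(x)$ is at least $\beta N$ at light points, at least $0$ at core points, and at least $-3\gamma N$ at the other heavy points. Put
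\[
Q=\sum_{\substack{\text{non-stray }xy\\\text{meeting }I_0}}(u_x-u_y)^2+\sum_x(N-\deg'(x))_+\,u_x^2.
\]
We use $u_x^2\leq2(u_x-u_y)^2+2u_y^2$ repeatedly. A heavy point outside the core has at least $\beta N$ non-stray edges to light points, and a light point has fewer than $N$ neighbors. Averaging over these edges gives the second of the bounds
\begin{equation}\label{light}
\sum_{x\text{ light}}u_x^2\leq\frac Q{\beta N},\qquad\sum_{x\text{ heavy, not core}}u_x^2\leq\frac{4Q}{\beta^2N}.
\end{equation}
An incomplete core point either has $\deg'(x)\leq N-1$ or has a non-stray edge to a light point. Together with \eqref{light}, this gives
\begin{equation}\label{incomplete}
\sum_{x\in I_0}u_x^2\leq CQ.
\end{equation}

Now let $xy$ be stray, with core endpoint $x$. The ball of radius $R/8$ around its midpoint contains at least $(c_0-\beta)N$ heavy neighbors $x'$ of $x$. They are incomplete by Step~3, and the edges $xx'$ are not stray. Thus
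\[
u_x^2\leq\frac CN\sum_{x'}\big((u_x-u_{x'})^2+u_{x'}^2\big).
\]
We sum this over all stray edges. Each edge $xx'$ is used at most $2\beta N$ times. By Steps~1 and~4, each point $x'$ is used at most $CN$ times. With \eqref{incomplete} we get
\begin{equation}\label{stray}
\sum_{\text{stray }xy}u_x^2\leq CQ,
\end{equation}
where $x$ is the core endpoint. The corresponding sum over the light endpoints is at most $CQ/N$, by Step~4 and \eqref{light}. By the Cauchy--Schwarz inequality, the last term of \eqref{split} is at most $CQ/\sqrt N$ in absolute value. Therefore
\[
H(u)\geq\sum_{\substack{\text{edges }xy\\x,y\notin I_0}}(u_x-u_y)^2+\Big(1-\frac{12\gamma}{\beta^2}-\frac C{\sqrt N}\Big)Q.
\]
For large $k$ the factor is at least $1/2$. A point of $I_1\setminus I_0$ is joined to $I_0$ by an edge which is either stray or appears in $Q$. So \eqref{incomplete} and \eqref{stray} give $\sum_{x\in I_1}u_x^2\leq CNQ$. This proves (a).

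\emph{Step 6: regular points.} Straighten $B(x,6R)$ for a regular point $x$. Every point at graph distance at most five from $x$ is complete, and Step~2 attaches a copy of $P$ to it. For two adjacent such points, both copies contain the moved heavy points from the ball of radius $R/8$ around their midpoint. By (F2) and Lemma~\ref{lem:rigid}(c), the copies coincide. So there is only one copy. A point at graph distance at most four has only heavy neighbors, so its edges correspond bijectively to its $N$ links in this copy. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:program}]
\emph{The table.} Fix a representative $p_q\in P$ for each label, and a rational cube inside $B(p_q,\eta/8)$. For a type $e=\{q,q'\}$ write $\ell_e=\nn{p_q-p_{q'}-a_e}$ with $a_e\in T\Z^d$. Only finitely many fixed rational data of this kind are built into the algorithm.

For each vertex $(q,a)$ of $\widehat\Gamma$ we choose a rational point $p_{q,a}$ in the cube of $q$. The edge $\hat e=\{(q,a),(q',a')\}$ gets the length $\ell_{\hat e}=\nn{p_{q,a}-p_{q',a'}-a_e}$, which is within $\eta/4$ of $\ell_e$. We require two conditions.
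\begin{itemize}
\item[(G1)] The lengths $\ell_{\hat e}$ are all different.
\item[(G2)] Take a complete subgraph of $\Gamma$ on $d+2$ labels, and one edge of $\widehat\Gamma$ above each of its edges. If the chosen edges do not agree on one symbol for each label, then their lengths have a non-zero Cayley--Menger determinant.
\end{itemize}
These conditions ask that polynomially many integer polynomials do not vanish. Each has bounded degree, bounded coefficients and boundedly many variables. None is identically zero; for (G2) this is Lemma~\ref{lem:independent} applied to $\widehat\Gamma$.

Choose the coordinates one at a time. At each step, only polynomially many values turn one of the polynomials into the zero polynomial. So all coordinates can be taken with a common denominator of polynomial size. The values of the polynomials are then at least inverse polynomial in absolute value. Hence we can compute disjoint rational intervals $J_{\hat e}\subset[\ell_e-\eta,\ell_e+\eta]$, with $\ell_{\hat e}$ in their interior, such that (G2) holds for arbitrary lengths from these intervals. By Lemma~\ref{lem:reference}(a), they lie in $(\Delta,R)$.

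Let $\psi$ fall linearly from $\psi(0)=1$ to zero at a fixed rational $\Delta'\in(0,\Delta)$. On $J_{\hat e}$, let $-N\psi$ be a rational trapezoid which vanishes at the endpoints and has its maximal value $w_{\hat e}$ near $\ell_{\hat e}$. Put $\psi=0$ elsewhere.

(a) Move each point of $P$ with label $q$ and symbol $a$ by $p_{q,a}-p_q$. The result is a design, by Lemma~\ref{lem:reference}(a). The links get the lengths $\ell_{\hat e}$. By the choice of $\eta$, all other distances stay outside the intervals.

(b) Let $x$ lie in a deep block. Any edge at $x$ and any edge at $x$ inside $b(x)$ lie in a common complete subgraph on $d+2$ points, because $m\geq d+2$. All edges of this subgraph are readable, and its Cayley--Menger determinant vanishes. By (G2), they agree on the symbol of $x$. So all edges at $x$ assign the same symbol to it. By the definition of a program, this symbol is constant on the block.

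(c) For $u\geq0$ we have
\[
N\langle u,\Sigma_\psi(X)u\rangle\geq\mathcal V(u)+H(u)+2\sum_{\text{unreadable }xy}u_xu_y.
\]
Apply Lemma~\ref{lem:crystal}(a). For an unreadable edge between complete points, the terms $(u_x-u_y)^2$ and $2u_xu_y$ add up to $u_x^2+u_y^2$. The other unreadable edges have both endpoints in $I_1$, and we drop their terms. Call an edge \emph{good} if it is readable and joins complete points. With $c>0$ decreasing from line to line, we get
\begin{equation}\label{good}
N\langle u,\Sigma_\psi(X)u\rangle-\mathcal V(u)\geq\sum_{\text{good }xy}(u_x-u_y)^2+c\sum_{x\in I_1\cup D}u_x^2.
\end{equation}

A point of $O$ is within graph distance five of $D$, or is adjacent to such a point in its own block. Follow a shortest path to $D$ and stop on reaching $I_1\cup D$. This gives a path of at most six good edges which stays in $O$. Since the degrees are bounded, the good edges inside $O$ and the last sum in \eqref{good} together dominate $c\sum_{x\in O}u_x^2$.

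The edges that meet a deep block are all good and have not been used. Those inside a deep block $b$ contribute $m\nn{u_b^\perp}^2$. Those between $b$ and a neighboring block $b'$ contribute
\begin{equation}\label{blocks}
m\nn{u_b^\perp}^2+m\nn{u_{b'}^\perp}^2+m^2(y_b-y_{b'})^2.
\end{equation}
Each deep block thus receives exactly $(N+1)\nn{u_b^\perp}^2$. If $b'\subset O$, then $y_b^2\leq2(y_b-y_{b'})^2+2\sum_{x\in b'}u_x^2$. This proves \eqref{master}. The constants depend only on Lemma~\ref{lem:crystal} and on $N$.

Finally, $X$ is finite. By Lemma~\ref{lem:crystal}(c), every connected component of deep blocks therefore contains a block of $\partial$. This gives the last assertion.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:margin}}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
By interlacing, the sequence decreases, and it is bounded below by $\lambda_*(\psi)$. Take a finite design whose smallest eigenvalue is less than $\lambda_*(\psi)+\varepsilon$. By continuity, the same cells give this inequality with positive probability. The grid contains infinitely many disjoint translates of these cells, and the corresponding events are independent. Almost surely one of them occurs.
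\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Let $\chi(x)=\prod_j\sqrt{2/L}\sin(\pi x_j/L)$ on $[0,L]^d$, and $\chi=0$ elsewhere. Its autocorrelation $\varrho(h)=\int\chi(x+h)\chi(x)\,dx$ satisfies
\[
0\leq1-\varrho(h)=\tfrac12\int\big(\chi(x+h)-\chi(x)\big)^2dx\leq\frac{\pi^2\nn h^2}{2L^2}.
\]
Apply the definition of $\lambda_L$ to the vector $(\chi(x-a)u_x)_{x\in X}$, and integrate over $a\in\R^d$. This gives
\[
\sum_{x,y}\psi(\nn{x-y})\varrho(x-y)u_xu_y\geq\lambda_L(\psi)\nn u^2.
\]
By a volume comparison, the absolute row sums of $\Sigma_\psi(X)$ are at most $G$. Removing $\varrho$ therefore changes the left side by at most $\pi^2R^2G\nn u^2/(2L^2)$. The upper bound is clear.

Up to integer translations, the designs in a window of integer side $L$ form a finite union of bounded semialgebraic sets. These are defined over $\Q$ under the stated assumptions. So $\lambda_L(\psi)$ can be computed by Tarski's decision procedure (\cite{Tarski}).

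For $\tau=0$, the quadratic form is the mean of \eqref{symbol} times $|\sum_xu_xe^{\mathrm i\langle x,\omega\rangle}|^2$ over $[0,2\pi]^d$. This gives the criterion in the introduction, and the margin is the minimum of \eqref{symbol}. The coefficients are algebraic, so Tarski's procedure applies again.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:main}}

We take $k$ so large that $2/N\leq\delta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: matrices.} Number the pairs of the instance from $1$ to $n_0$. Read words over $\{1,2\}$ as integers in base three. Different words give different integers. Appending the $i$th pair acts affinely on the values $(\sigma,\sigma')$ of the two concatenations. It therefore acts linearly on the six monomials in $\sigma,\sigma'$ of degree at most two. Add a seventh coordinate $\iota$ which starts at one and is set to zero by every pair, and take the output $1-(\sigma-\sigma')^2-\iota$. This gives integer $7\times7$ matrices $A_1,\dots,A_{n_0}$ and vectors $\alpha,\alpha'\in\Z^7$ such that
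\begin{equation}\label{pcp}
\langle\alpha',A_{i_j}\cdots A_{i_1}\alpha\rangle>0\quad\Longleftrightarrow\quad(i_1,\dots,i_j)\text{ is a solution}.
\end{equation}
For the empty sequence the output is zero.

Put $M_i=\varepsilon A_i$, where $\varepsilon>0$ is rational and so small that all $M_i$ have spectral norm at most $1/4$. Below, $C$ denotes constants which can be computed from the instance and do not depend on $\varepsilon$ or on the design. Each further requirement on $\varepsilon$ has the form $C\varepsilon\leq1$. A suitable $\varepsilon$ can therefore be computed.

\emph{Step 2: the program.} Split each block into two equal halves, marked $+$ and $-$, and choose seven disjoint pairs of points in each half. Let $\xi_b^\pm\in\R^8$ consist of the mean of $u$ on the half and the seven differences of $u$ within its pairs. Put
\[
\xi_b=\tfrac12(\xi_b^++\xi_b^-)=(y_b,f_b),\qquad\check\xi_b=\tfrac12(\xi_b^+-\xi_b^-)=(\check y_b,\check f_b).
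\]
The coordinates of $f_b$ and $\check f_b$, together with $\sqrt m\,\check y_b$, are orthonormal linear forms which vanish on constants. Hence
\begin{equation}\label{residual}
r_b^2:=\nn{u_b^\perp}^2-\nn{f_b}^2\geq\nn{\check\xi_b}^2.
\end{equation}

Each block carries a \emph{letter} from $\{1,\dots,n_0,\#\}$. Its symbol is the pair of its own letter and the letter of $b+e_1$. The graph $\widehat\Gamma$ imposes only that symbols are constant on blocks, and that the symbols of $b$ and $b+e_1$ overlap correctly. With $b^-=b-e_1$, define a quadratic form in $\xi_b$ and $\xi_{b^-}$ by
\[
V_b(\xi)=\big\langle f_b-M_if_{b^-},(I-M_iM_i^{\mathrm t})^{-1}(f_b-M_if_{b^-})\big\rangle-\nn{f_b}^2
\]
if $b$ has the letter $i\neq\#$. If $b$ has the letter $\#$, put
\[
V_b(\xi)=2\varepsilon y_b\big(\langle\alpha,f_b\rangle+\langle\alpha',f_{b^-}\rangle\big)+\varepsilon^2\big(\nn\alpha^2+\nn{\alpha'}^2\big)y_b^2.
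\]
All coefficients are rational and at most $C\varepsilon$ in absolute value.

The difference $V_b(\xi)-V_b(\check\xi)$ is the symmetric bilinear form of $V_b$ evaluated at $(\xi^+,\xi^-)$. It therefore contains only products $u_pu_{p'}$ over links, and no squares. We define the weights by the identity
\[
-2\sum_{\text{links }pp'}(w_{pp'}-1)u_pu_{p'}=(N+1)\sum_b\big(V_b(\xi)-V_b(\check\xi)\big).
\]
The weight of a link depends only on its type and on the symbols at its ends, and $|w-1|\leq C\varepsilon$. So this is a program. Let $\psi$ be its table.

\emph{Step 3: an identity.} A \emph{segment} is a sequence of consecutive blocks $b_1,\dots,b_n$ in the direction $e_1$ such that $b_2,\dots,b_n$ carry letters $i_2,\dots,i_n$ different from $\#$. For $f=(f_{b_1},\dots,f_{b_n})$ put
\[
K(f)=\sum_{j=1}^n\nn{f_{b_j}}^2+\sum_{j=2}^nV_{b_j}(\xi).
\]
This is the precision form of a Gaussian Markov chain with transition matrices $M_{i_j}$ and identity marginal covariances. The inverse of its matrix therefore has identity diagonal blocks, and its block $(j,l)$ is $M_{i_j}\cdots M_{i_{l+1}}$ for $j>l$. In particular $K^{-1}$ has spectral norm at most $5/3$, so $K(f)\geq\nn f^2/2$.

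Given numbers $y_{\mathrm{in}}$ and $y_{\mathrm{out}}$, let $h$ be the sum of $\varepsilon y_{\mathrm{in}}\alpha$ in the first position and $\varepsilon y_{\mathrm{out}}\alpha'$ in the last position. Put $g=K^{-1}h$. Completing the square gives
\begin{multline}\label{square}
K(f)+2\langle h,f\rangle+\varepsilon^2\big(y_{\mathrm{in}}^2\nn\alpha^2+y_{\mathrm{out}}^2\nn{\alpha'}^2\big)\\
=K(f+g)-2\varepsilon^{n+1}y_{\mathrm{in}}y_{\mathrm{out}}\langle\alpha',A_{i_n}\cdots A_{i_2}\alpha\rangle.
\end{multline}
Moreover,
\begin{equation}\label{decay}
\nn{g_{b_j}}\leq C\varepsilon\big(4^{-j}|y_{\mathrm{in}}|+4^{j-n}|y_{\mathrm{out}}|\big).
\end{equation}

\emph{Step 4: the instance has a solution.} Along every line of blocks in the direction $e_1$, repeat periodically the letter $\#$ followed by the solution. Take the design of Proposition~\ref{prop:program}(a) for this coloring. Define a periodic vector $u$ by $y_b=1$, $r_b=0$ and $f=-g$ on each period, with $y_{\mathrm{in}}=y_{\mathrm{out}}=1$. Then $\check\xi=0$.

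By \eqref{blocks}, each period of each line contributes $N+1$ times the left side of \eqref{square} to the form $N\langle u,\Sigma_\psi u\rangle$. This contribution is strictly negative by \eqref{pcp}. Now restrict $u$ to a cube of side $L$. The form becomes a negative multiple of $L^d$ plus $O(L^{d-1})$. Hence $\lambda_*(\psi)<0$.

\emph{Step 5: the instance has no solution.} Let $X\in\D$ be finite and $u\geq0$. Call a deep block \emph{active} if $b^-$ is deep too. By Proposition~\ref{prop:program}(b),
\[
\mathcal V(u)=(N+1)\sum_{b\text{ active}}\big(V_b(\xi)-V_b(\check\xi)\big)+\mathcal R(u).
\]
The remainder involves only edges among the points of $O$ and of the blocks in $\partial$, with coefficients at most $C\varepsilon$. Thus
\[
|\mathcal R(u)|\leq C\varepsilon\Big(\mathcal S(u)+\sum_{b\in\partial}\big(r_b^2+\nn{f_b}^2\big)\Big).
\]
By \eqref{residual}, we also have $\sum_b|V_b(\check\xi)|\leq C\varepsilon\sum_br_b^2$. For small $\varepsilon$, \eqref{master} yields
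\begin{equation}\label{reduced}
N\langle u,\Sigma_\psi(X)u\rangle\geq(N+1)\Big(\mathcal F+\frac12\sum_{b\text{ deep}}r_b^2\Big)+\frac c2\,\mathcal S(u)-C\varepsilon\sum_{b\in\partial}\nn{f_b}^2,
\end{equation}
where
\[
\mathcal F=\sum_{b\text{ deep}}\nn{f_b}^2+\sum_{b\text{ active}}V_b(\xi).
\]

By \eqref{shift}, the map $b\mapsto b+e_1$ arranges the deep blocks into disjoint paths and cycles. A cycle without the letter $\#$ contributes at least $\frac12\sum\nn{f_b}^2$ to $\mathcal F$, and we put $g=0$ on it. Cut all other paths and cycles into segments, with a cut before every active block with the letter $\#$.

For such a segment, put $y_{\mathrm{in}}=y_{b_1}$ if $b_1$ is active, and $y_{\mathrm{in}}=0$ otherwise. Put $y_{\mathrm{out}}=y_{b_n+e_1}$ if $b_n+e_1$ is deep, and $y_{\mathrm{out}}=0$ otherwise. The rest of $\mathcal F$ is then exactly the sum of the left sides of \eqref{square}. Since $u\geq0$, we have $y_{\mathrm{in}}y_{\mathrm{out}}\geq0$. Since there is no solution, \eqref{pcp} gives
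\begin{equation}\label{Fbound}
\mathcal F\geq\frac12\sum_{b\text{ deep}}\nn{f_b+g_b}^2.
\end{equation}

It remains to absorb the last term of \eqref{reduced}. Let $E$ be the sum of $(y_{b+e_1}-y_b)^2$ over those blocks $b$ of a segment for which $b+e_1$ is deep. By the Cauchy--Schwarz inequality,
\[
y_{\mathrm{in}}^2\leq2y_{b_j}^2+2jE,\qquad y_{\mathrm{out}}^2\leq2y_{b_j}^2+2(n+1-j)E.
\]
Insert this into \eqref{decay}, and sum over the blocks in $\partial$ and over all segments. This gives $\sum_{b\in\partial}\nn{g_b}^2\leq C\varepsilon^2\mathcal S(u)$. Now use $\nn{f_b}^2\leq2\nn{f_b+g_b}^2+2\nn{g_b}^2$ in \eqref{reduced}, together with \eqref{Fbound}. For small $\varepsilon$ we obtain
\[
N\langle u,\Sigma_\psi(X)u\rangle\geq\frac{N+1}4\sum_{b\text{ deep}}\big(\nn{f_b+g_b}^2+r_b^2\big)+\frac c4\,\mathcal S(u).
\]
If the right side vanishes, then $u=0$ on $O$ and all $y_b$ vanish. It follows that $g=0$, then that $f=0$, and finally that $u=0$. So $\psi$ is valid.

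The statement on the randomly perturbed grid follows from Proposition~\ref{prop:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
A tiling system is a finite set of tiles with lists of the allowed horizontal and vertical pairs. Use the tiles as symbols, impose the lists in the directions $e_1$ and $e_2$, and give all edges the weight one. Then $\mathcal V=0$, so the table is valid by Proposition~\ref{prop:program}(c).

A tiling of the plane gives a coloring of $P$. On the corresponding design, the indicator vector of a cube of side $L$ has quadratic form $O(L^{d-1})$ and squared norm of order $L^d$. So $\lambda_*(\psi)=0$.

Suppose instead that no $n\times n$ square can be tiled. From a deep block, consider the paths with $i$ steps in the direction $e_1$ followed by $j$ steps in the direction $e_2$, where $0\leq i,j<n$. One of them reaches $\partial$ through deep blocks. Otherwise all their endpoints are deep, and by \eqref{shift} their symbols tile the square. Choose one such path for each deep block. A path can be traced backwards once $i$ and $j$ are known, so each block lies on at most $n^2$ chosen paths. By the Cauchy--Schwarz inequality, $\sum_by_b^2\leq Cn^3\mathcal S(u)$. Now \eqref{master} gives
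\begin{equation}\label{gap}
\lambda_*(\psi)\geq c'n^{-3},
\end{equation}
where $c'>0$ does not depend on the tiling system.

A system tiles the plane if and only if it tiles every square, and this is undecidable (\cite{Berger}). This proves (a).

For (b), it is NP-hard to decide whether a given system tiles an $n\times n$ square, with $n$ in unary (problem GP13 in \cite{GJ}). Add to each tile its two coordinates modulo $n$. Require these to increase correctly, and impose the original lists only inside the resulting $n\times n$ squares. If the original square can be tiled, the new system tiles the plane. Otherwise it tiles no $2n\times2n$ square. The table is computed in polynomial time, and by \eqref{gap} an error of $c'(2n)^{-3}/3$ separates the two cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criteria}]
(a) Suppose that an algorithm accepts exactly the valid tables. Run it on the table of Theorem~\ref{thm:main}, and search in parallel for a solution of the instance. Exactly one of the two processes succeeds. This would decide Post's problem.

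(b) A design splits into independent groups when all distances between the groups exceed $R$. So it suffices to test designs with at most $F(|\psi|)$ points in a window of side at least $RF(|\psi|)$. Tarski's procedure can do this. If the assertion failed, this test would separate the two cases of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of results in Section~\ref{sec:app}}

\begin{proof}[Proof of Corollary~\ref{cor:genuine}]
The proof of Proposition~\ref{prop:program} uses only three properties of $W=-N\psi$ on $[\Delta,\infty)$. It vanishes outside the intervals, it lies in $[0,w_{\hat e}]$ on $J_{\hat e}$, and $W(\ell_{\hat e})=w_{\hat e}$. In Theorem~\ref{thm:main} we may therefore replace the sides of the trapezoids by rational polynomials, so that $W$ is $d+1$ times continuously differentiable. Put $W=0$ on $[0,\Delta]$. By integration by parts, the Fourier transform of $W(\nn\cdot)$ is at most $C_W(1+\nn\omega)^{-d-1}$ in absolute value, with a computable constant $C_W$.

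Consider the Askey function $A(r)=(1-r/\Delta')_+^{d+1}$. Its Fourier transform is asymptotic to a positive multiple of $\nn\omega^{-d-1}$ (Theorem~2 in \cite{BFFP}). It is also strictly positive. Indeed, $A$ is a scale mixture, with a density, of Askey functions with exponent $(d+1)/2$, whose transforms are non-negative, analytic and positive at zero. So the transform of $A$ is at least $c_A(1+\nn\omega)^{-d-1}$, for a fixed rational $c_A>0$.

For an integer $\kappa>\max\{N,C_W/c_A\}$, the function $\varphi=\kappa A-W$ is a covariance function of the required kind. On every design,
\[
\Sigma_\varphi(X)=(\kappa-N)I+N\Sigma_\psi(X),
\]
where $\psi$ is the smoothed function. So $\lambda_*(\varphi)\geq\kappa-N$ holds if and only if the instance has no solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ml}]
If $\psi$ is valid, then $\tilde l_n$ is continuous on $[0,G]$ and has a minimizer. Suppose that $\lambda_*(\psi)<0$. By Proposition~\ref{prop:limit}, almost surely $\theta_n=-\lmin(\widetilde\Sigma_n)$ lies in $(0,G]$ for all large $n$. As $\theta$ increases to $\theta_n$, the smallest eigenvalue of $\widetilde\Sigma_n+\theta I$ tends to zero from below, while all larger eigenvalues have positive limits. The determinant term therefore stays bounded. Almost surely, $Z_{(n)}$ has a non-zero projection on the lowest eigenspace, so the quadratic term tends to $-\infty$. Since $\tilde l_n$ is finite everywhere, it has no minimizer. The last assertion follows from Theorem~\ref{thm:main}.
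\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AJ} M. Armstrong and R. Jabin. Variogram models must be positive-definite. \emph{Math. Geol.} 13:455--459, 1981.

\bibitem{Bachoc} F. Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. \emph{J. Multivariate Anal.} 125:1--35, 2014.

\bibitem{BF} F. Bachoc and R. Furrer. On the smallest eigenvalues of covariance matrices of multivariate spatial processes. \emph{Stat} 5:102--107, 2016.

\bibitem{Berger} R. Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66, 1966.

\bibitem{BCFE} M. Bevilacqua, C. Caama\~no-Carrillo, T. Faouzi and X. Emery. Parsimonious compactly supported covariance models in the Gauss hypergeometric class: identifiability, reparameterizations, and asymptotic properties. arXiv:2506.13646.

\bibitem{BFFP} M. Bevilacqua, T. Faouzi, R. Furrer and E. Porcu. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. \emph{Ann. Statist.} 47:828--856, 2019.

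\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41:135--140, 2000.

\bibitem{BK} M. Boutin and G. Kemper. On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Adv. in Appl. Math.} 32:709--735, 2004.

\bibitem{CK} H. Cohn and A. Kumar. Algorithmic design of self-assembling structures. \emph{Proc. Natl. Acad. Sci. USA} 106:9570--9575, 2009.

\bibitem{CFG} D. Conlon, J. Fox, W. Gasarch, D. G. Harris, D. Ulrich and S. Zbarsky. Distinct volume subsets. \emph{SIAM J. Discrete Math.} 29:472--480, 2015.

\bibitem{CPW} T. S. Cubitt, D. P\'erez-Garc\'ia and M. M. Wolf. Undecidability of the spectral gap. \emph{Nature} 528:207--211, 2015.

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. \emph{Schr\"odinger Operators}. Springer, 1987.

\bibitem{DCC} G. De las Cuevas, T. S. Cubitt, J. I. Cirac, M. M. Wolf and D. P\'erez-Garc\'ia. Fundamental limitations in the purifications of tensor networks. \emph{J. Math. Phys.} 57:071902, 2016.

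\bibitem{FH} R. Furrer and M. Hediger. Asymptotic analysis of ML-covariance parameter estimators based on covariance approximations. \emph{Electron. J. Stat.} 17:3050--3102, 2023.

\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{Gneiting} T. Gneiting. Compactly supported correlation functions. \emph{J. Multivariate Anal.} 83:493--508, 2002.

\bibitem{GTT} S. J. Gortler, L. Theran and D. P. Thurston. Generic unlabeled global rigidity. \emph{Forum Math. Sigma} 7:e21, 2019.

\bibitem{HMT} P. Hege, M. Moscolari and S. Teufel. Finding spectral gaps in quasicrystals. \emph{Phys. Rev. B} 106:155140, 2022.

\bibitem{MM} K. V. Mardia and R. J. Marshall. Maximum likelihood estimation of models for residual covariance in spatial regression. \emph{Biometrika} 71:135--146, 1984.

\bibitem{NW} F. J. Narcowich and J. D. Ward. Norms of inverses and condition numbers for matrices associated with scattered data. \emph{J. Approx. Theory} 64:69--94, 1991.

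\bibitem{Paterson} M. S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Stud. Appl. Math.} 49:105--107, 1970.

\bibitem{Paz} A. Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{Post} E. L. Post. A variant of a recursively unsolvable problem. \emph{Bull. Amer. Math. Soc.} 52:264--268, 1946.

\bibitem{Schoenberg} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39:811--841, 1938.

\bibitem{Tarski} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
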